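# Neural Collapse at Positive Temperature: Exact Minimizers and Phase Transitions in the Orthoplex Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of neural collapse describes the features and classifier weights that minimize cross-entropy. With $K\le d+1$ classes in dimension $d$, the minimizer is a regular simplex at every temperature. For $d+2\le K<2d$, previous results either send the temperature to zero or optimize over a restricted family of configurations, and the minimizers at positive temperature were left as an open question. We determine them in high dimension, for every $K$ in this range and every fixed temperature below $\tau_*=0.391\ldots$. Only two shapes occur, and an explicit curve separates them. On one side, the minimizer is exactly a union of antipodal pairs and one simplex. On the other, the pairs are tilted along a common direction, the weights are not an optimal spherical code, and the features differ from the weights. The constant $\tau_*$ is sharp: above it, for fixed $K-d$, the minimizers approach a union of balanced simplices. The main tool is an entrywise rank inequality that is tight for every orthogonal union of regular simplices.

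## 1 Introduction

Deep classifiers trained to small loss develop a rigid last-layer geometry, known as *neural collapse* (Papyan et al., 2020). The features of each class merge into one point, these points form a regular simplex, and the classifier weights align with them. The standard explanation treats the features as free variables (Mixon et al., 2022). With $K$ classes, $n$ samples per class and temperature $\tau=1/\beta$, one minimizes

$$
\mathcal L=\frac1{nK}\sum_{i=1}^K\sum_{a=1}^n\Big(\log\sum_{j=1}^K e^{\beta\langle h_{i,a},w_j\rangle}-\beta\langle h_{i,a},w_i\rangle\Big) \tag{1}
$$

over unit vectors $h_{i,a},w_j\in\mathbb R^d$. The features are *collapsed* if $h_{i,a}=h_i$ for all $a$. We then write $H,W\in\mathbb R^{K\times d}$ for the matrices with rows $h_i,w_i$, and call the solution *self-dual* if $H=W$.

For $K\le d+1$, the minimizer is a self-dual simplex (Lu and Steinerberger, 2022). Many networks have more classes than this. For example, ResNet-18 on ImageNet has $d=512$ and $K=1000$, which lies in the *orthoplex regime* $d+2\le K\le2d$.

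As $\tau\to0$, the weights of minimizers approach *softmax codes* (Jiang et al., 2024). Alcala et al. (2026) proved that in the orthoplex regime these are exactly the configurations whose pairwise inner products are nonpositive. They also identified the self-dual softmax codes of least loss at very low and very high temperatures. They asked for the unrestricted minimizers at $\tau>0$, and for their evolution with $\tau$. This leaves three concrete questions.

1. Are the optimal weights at a positive temperature a softmax code?
2. Are the minimizers self-dual?
3. At which temperatures and class counts does their shape change?

### 1.1 Our results

Throughout, $d+2\le K<2d$. Write

$$
\ell=K-d,\qquad m=2d-K,\qquad \rho=2\ell/K\in(0,1).
$$

A *simplex* means the vertex set of a regular simplex with unit vertices and centroid zero.

**Definition 1 (Three configurations).** The first two names are those of Alcala et al.

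- The *high-entropy code* consists of $\ell$ mutually orthogonal simplices with $K$ vertices in total, whose sizes differ by at most one.
- The *low-entropy code* consists of $\ell-1$ antipodal pairs and one simplex with $m+2$ vertices, all mutually orthogonal.
- Let $b_0,\dots,b_\ell$ be orthonormal, and let $v_1,\dots,v_m$ be a simplex orthogonal to them. The *tilted code* $\mathcal T(r,s)$ consists of
$$
\pm\sqrt{1-s^2}\,b_k-s\,b_0\quad(1\le k\le\ell),\qquad \sqrt{1-r^2}\,v_j+r\,b_0\quad(1\le j\le m).
$$
If $m=1$, we take $r=1$.

The answer depends on two constants,

$$
c_{\rm p}=2(e^{-\beta}-1+\beta),\qquad c_{\rm s}=\beta^2/2 .
$$

They will be the costs of an antipodal pair and of a large simplex. The ratio $c_{\rm p}/c_{\rm s}=4\int_0^1(1-t)e^{-\beta t}dt$ is strictly decreasing in $\beta$. It equals one at $\beta_*=2.5569\ldots$, the root of $\beta=2+2e^{-\beta/2}$.

**Definition 2 (Temperature regimes).** Let $\tau_*=1/\beta_*=0.3910\ldots$. The *low-temperature regime* is $\tau<\tau_*$, and the *high-temperature regime* is $\tau>\tau_*$. In the low-temperature regime, set

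$$
\sigma=\frac{2(1-e^{-\beta})}{\beta},\qquad \lambda=\rho+\sigma(1-\rho),\qquad \rho_c=\frac{\sqrt{c_{\rm p}/c_{\rm s}}-\sigma}{1-\sigma}.
$$

Since $\sigma<2/\beta<\sqrt{c_{\rm p}/c_{\rm s}}<1$, we have $0<\rho_c<1$.

We identify solutions that differ by a common orthogonal transformation and a relabeling of the classes. Our main theorem classifies the global minimizers.

**Theorem 1.** *Fix $\tau<\tau_*$ and $\varepsilon\in(0,1)$. There is $d_0$ such that the following holds for all $d\ge d_0$, all $d+2\le K<2d$ and all $n$. Every global minimizer of (1) has collapsed features and is of one of two types.*

1. *$H=W$ is the low-entropy code.*
2. *$W=\mathcal T(r,s)$ and $H=\mathcal T(r',s')$, built from the same $b_k$ and $v_j$, with $(r,s)\ne(r',s')$. Up to factors $1\pm\varepsilon$,*
$$
r,\,r'\approx\sqrt{\frac{\lambda\rho}{m}},\qquad s,\,s'\approx\sqrt{\frac{\lambda(1-\rho)}{2\ell}} .
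$$

*If $\rho\le\rho_c-\varepsilon$, the minimizer is unique and of type 1. If $\rho\ge\rho_c+\varepsilon$, it is unique and of type 2.*

In type 2, weights from different pairs have inner product $s^2>0$, so they are not a softmax code. Exact self-duality also fails, although the classes are balanced. Both deviations tend to zero as $d$ grows. The transition itself is discontinuous, because the number of nearly antipodal pairs jumps from $\ell-1$ to $\ell$.

**Table 1.** The critical ratio $K/d=2/(2-\rho_c)$. Tilted codes are optimal above it.

| $\tau$ | $1/3$ | $1/5$ | $1/10$ | $1/20$ | $1/50$ |
|---|---|---|---|---|---|
| $K/d$ | 1.78 | 1.50 | 1.33 | 1.23 | 1.14 |

Our second theorem shows that $\tau_*$ cannot be increased.

**Theorem 2.** *Fix $\tau>\tau_*$ and $\ell\ge2$, and let $d\to\infty$. Global minimizers of (1) eventually have collapsed features. After relabeling,*

$$
\|H-W\|_F\to0,\qquad \|WW^\top-G^{\rm high}\|_F\to0,
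$$

*where $G^{\rm high}$ is the Gram matrix of the high-entropy code.*

These norms are unnormalized. For comparison, $\|G^{\rm high}-I\|_F\to\sqrt\ell$. Both theorems require large dimension, and we do not give an explicit $d_0$. The case $\tau=\tau_*$, and the case $\tau>\tau_*$ with unbounded $K-d$, remain open.

### 1.2 Related work

**Related work on cross-entropy minimizers.** Table 2 compares the closest results. The positive-temperature theorem of Alcala et al. assumes that $H=W$ and that $W$ is a softmax code. Theorem 1 shows that both assumptions hold below $\rho_c$ and both fail above it.

**Table 2.** Results on minimizers of (1).

| Reference | Classes | Temperature | Conclusion |
|---|---|---|---|
| Lu and Steinerberger (2022) | $K\le d+1$ | all $\tau$ | exact minimizers |
| Jiang et al. (2024) | all $K$ | $\tau\to0$ | limits are softmax codes |
| Alcala et al. (2026) | $d+2\le K\le2d$ | small or large $\tau$ | best self-dual softmax code |
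| **This work** | $d+2\le K<2d$, large $d$ | $\tau<\tau_*$ | exact minimizers |
| **This work** | $K-d$ fixed, large $d$ | $\tau>\tau_*$ | asymptotic minimizers |

**Related work on energy minimization.** Cohn and Kumar (2007, Proposition 1.4) showed that no configuration with $d+1<K<2d$ is universally optimal, so their theory does not cover our range. For five points in $\mathbb R^3$, our two types are the triangular bipyramid and the square pyramid. Schwartz (2016) proved a transition between these shapes for Riesz energies. Dragnev and Musin (2023) minimized the logarithmic energy of $d+2$ points.

**Related techniques.** Testing a Gram matrix against its kernel is an idea used by Bukh and Cox (2020) and by Glazyrin and Park (2020). Our rank inequality builds on it. The alignment step in our uniqueness proof is standard in low-rank factorization (Tu et al., 2016).

## 2 Low-temperature regime

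We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Asymptotic notation refers to sequences with $d\to\infty$ and $\beta$ fixed. Matrix error terms are in Frobenius norm unless stated otherwise. Constants $C$ do not depend on $d$ or $K$.

It suffices to treat $n=1$. For fixed $W$, the loss separates over samples, so choosing one feature per class in a minimizer gives a minimizer for $n=1$. We will find that its weights are distinct. The loss of a sample in class $i$ is then convex in $h$ and strictly decreasing in direction $w_i$. If it had two minimizers on the sphere, moving their midpoint to the sphere in direction $w_i$ would improve on both. Hence the features collapse.

### 2.1 From cross-entropy to energy

This subsection applies to every $\beta>0$. Let $\mathbf e=\mathbf 1/\sqrt K$ and $J=I-\mathbf e\mathbf e^\top$, and let $\bar h,\bar w$ be the means of the rows of $H,W$. Define

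$$
\psi(t)=e^{\beta t}-1-\beta t,\qquad G=WW^\top,\qquad \mathcal E(G)=\sum_{i\ne j}\psi(G_{ij}).
$$

The functions $\psi,\psi'$ act entrywise on matrices. The centered logits are $Z=HW^\top J$. Put $\xi_i=\sum_j\psi(Z_{ij})\geq0$ and

$$
\Phi_0(H,W)=\frac{\beta K}{2}\|H-W\|^2+\beta K^2\langle\bar h,\bar w\rangle,\qquad
\Psi(Z)=\sum_iK\log\Big(1+\frac{\xi_i}K\Big).
$$

Finally, let $\eta^2=K\|H-W\|^2+K^2\|\bar w\|^2$ and $R=Z-G$.

**Lemma 1 (Centering).** *For arbitrary $H,W$, we have $\Phi_0\ge\beta\eta^2/6$. If the rows are unit vectors, then*

$$
K^2(\mathcal L-\log K+\beta)=\Phi:=\Phi_0+\Psi(Z),\qquad 
\|R\|\le\frac{2\|W\|_{\rm op}\,\eta}{\sqrt K},\qquad \operatorname{tr}R=-\frac{\Phi_0}{\beta K}.
$$

*Proof.* Put $a=\sqrt K\|H-W\|$ and $b=K\|\bar w\|$. Since $K\|\bar h-\bar w\|\le a$,

$$
\Phi_0/\beta\ge a^2/2+b^2-ab\ge(a^2+b^2)/6 .
$$

The rows of $Z$ sum to zero, so $\sum_je^{\beta\langle h_i,w_j\rangle}=e^{\beta\langle h_i,\bar w\rangle}(K+\xi_i)$. Also $1-\langle h_i,w_i\rangle=\|h_i-w_i\|^2/2$. These give the formulas for $\Phi$ and $\operatorname{tr}R$. The norm bound follows from $R=(H-W)W^\top J-W\bar w\mathbf 1^\top$. ∎

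Dropping $\Psi$ gives the usual Jensen bound, followed by centering. Lu and Steinerberger (2022) use this device for the simplex, and Chen et al. (2026) use a weighted version for attention weights. Here the remainder $\Psi$ determines the geometry.

We describe antipodal pairs by a matching on $[K]$. Write $A$ for its adjacency matrix, $q$ for its number of edges, $P$ for the matched indices, $S$ for the other indices, and $i'$ for the mate of $i\in P$. Let $I_P$ be the coordinate projection onto $P$, and let $\Pi_A=(I_P+A)/2$, an orthogonal projection. Define

$$
\Delta_A(W)=\|G-I+A\|^2+\|\Pi_AW\|^2,\qquad\text{where}\quad \|\Pi_AW\|^2=\tfrac12\sum_{i\in P}(1+G_{ii'}).
$$

A sequence $(H,W,A)$ is *regular* if $\eta$, $\Delta_A(W)$ and $|q-\ell|$ are bounded.

**Lemma 2 (Reduction).** *There are numbers $B_{K,d}$, depending only on $K,d,\beta$, such that every regular sequence satisfies*

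$$
\Phi=B_{K,d}+\Phi_0+\mathcal E(G)+o(1).
$$

The proof is a Taylor expansion and appears in Appendix A.

### 2.2 Upper bound

Let $\phi(t)=t^2/(1+|t|)$ and $f(u)=\psi(-u)/\phi(u)$. The function $f$ extends smoothly to $[0,1]$, with $f(0)=c_{\rm s}$ and $f(1)=c_{\rm p}$. A simplex with $k$ vertices has energy

$$
k(k-1)\,\psi\Big(\frac{-1}{k-1}\Big)=f\Big(\frac1{k-1}\Big). \tag{2}
$$

For $\beta>\beta_*$, define

$$
\mathcal E_*=\min\big\{c_{\rm p}(\ell-1)+c_{\rm s},\ \ c_{\rm p}\ell+c_{\rm s}(1-\lambda^2)\big\}.
$$

The second entry is smaller exactly when $\rho>\rho_c$.

**Lemma 3 (Upper bound).** *If $\beta>\beta_*$, then $\min\Phi\le B_{K,d}+\mathcal E_*+o(1)$.*

*Proof.* We take $H=W$ with centroid zero, so that $\Phi_0=\eta=0$.

If $\rho\le\rho_c$, use the low-entropy code. Here $m\to\infty$, so (2) gives energy $c_{\rm p}(\ell-1)+c_{\rm s}+o(1)$.

If $\rho>\rho_c$, use $\mathcal T(r,s)$ with $r^2=\lambda\rho/m$ (or $r=1$ if $m=1$) and $s=mr/(2\ell)$. Then

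$$
x:=2\ell s^2=\lambda(1-\rho)+o(1),\qquad y:=mr^2=\lambda\rho+o(1).
$$

Mates have inner product $-1+2s^2$. The other inner products are $s^2$, $-rs$ and, if $m\ge2$, $(y-1)/(m-1)$. All three are $O(1/K)$. Since $\psi'(-1)=-\sigma c_{\rm s}$,

$$
\mathcal E(G)=c_{\rm p}\ell+c_{\rm s}\big(-2\sigma x+x^2+2xy+(1-y)^2\big)+o(1)=c_{\rm p}\ell+c_{\rm s}(1-\lambda^2)+o(1).
$$

Both sequences are regular for their natural matchings, so Lemma 2 applies. ∎

### 2.3 Lower bound

The weights satisfy at least $\ell$ independent linear relations. The next lemma charges these relations to the entries of $G$. For a symmetric matrix $X$, let $X_+$ be its positive part in the spectral sense.

**Lemma 4 (Rank inequality).** *Every positive semidefinite $K\times K$ matrix $G$ with unit diagonal satisfies*

$$
\sum_{i\ne j}\frac{G_{ij}^2}{1+|G_{ij}|}\ \ge\ \|(I-G)_+\|^2\ \ge\ K-\operatorname{rank}G .
$$

*Proof.* Let $B=(I-G)_+$, $p_i=B_{ii}$ and $t_i=(B^2)_{ii}$. Since $0\preceq B\preceq I$, we have $t_i\le p_i$ and $|B_{ij}|\le(p_i+p_j)/2\le1$. The identity $(I-G)B=B^2$ gives $-\sum_{j\ne i}G_{ij}B_{ij}=t_i$.

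Expanding $(|g|-|b|(1+|g|))^2\ge0$ gives $\phi(g)\ge|gb|(2-|b|)-b^2$. Therefore

$$
\phi(G_{ij})\ge-G_{ij}B_{ij}\Big(2-\frac{p_i+p_j}2\Big)-B_{ij}^2 .
$$

Summing over $i\ne j$ and using symmetry,

$$
\sum_{i\ne j}\phi(G_{ij})\ge\sum_i(2-p_i)t_i-\sum_i(t_i-p_i^2)=\sum_it_i+\sum_ip_i(p_i-t_i)\ge\|B\|^2 .
$$

Finally, $B$ is the identity on the kernel of $G$. ∎

Every simplex contributes exactly one to the left side, whatever its size. To compare sizes, we compare $\psi$ with $\phi$.

**Lemma 5 (Scalar comparison).** *If $\beta>\beta_*$, there is $\kappa>0$ such that*

$$
\psi(t)\ge c_{\rm p}\phi(t)+\kappa\min\{t^2,1+t\}\qquad(|t|\le1).
$$

*If $\beta<\beta_*$, then $\psi(t)>c_{\rm s}\phi(t)$ for $0<|t|\le1$.*

At low temperature, each relation thus costs at least $c_{\rm p}$, and entries other than $0$ and $-1$ cost extra.

**Lemma 6 (Stability).** *Let $\beta>\beta_*$. For every $W$ with $K$ unit rows, in any dimension, there is a matching $A$ with*

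$$
\Delta_A(W)\le C\big(\mathcal E(G)-c_{\rm p}\|(I-G)_+\|^2\big),\qquad |\mathcal E(G)-c_{\rm p}q|\le C\Delta_A(W).
$$

**Lemma 7 (Minimizers are regular).** *If $\beta>\beta_*$, every sequence of minimizers is regular for suitable matchings. If $\ell$ is fixed, then for every $\beta$ it is regular for $A=0$.*

It remains to account for the centroid, which must nearly vanish. Let $\mathbf e_P,\mathbf e_S$ be the normalized indicator vectors of $P,S$. The unit vector

$$
\nu=\sqrt{|S|/K}\;\mathbf e_P-\sqrt{|P|/K}\;\mathbf e_S
$$

is orthogonal to $\mathbf e$.

**Lemma 8 (Approximate shape).** *Let $\beta>\beta_*$. Every sequence of minimizers has a subsequence on which $\rho$ converges, $\eta\to0$, and for suitable matchings*

$$
G=G^\circ+o(1),\qquad G^\circ=I-A+N^\circ,\qquad N^\circ=\mu^\circ\nu\nu^\top-\mathbf e_S\mathbf e_S^\top .
$$

*Moreover, one of the following holds along the subsequence.*

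1. *$q=\ell-1$, $\mu^\circ=0$ and $\lim\rho\le\rho_c$.*
2. *$q=\ell$, $\mu^\circ=\lambda$ and $\lim\rho\ge\rho_c$.*

The proof subtracts the means over $P$ and over $S$ and adds one new coordinate. This changes each inner product by $o(1)$, so the change in energy can be computed. Lemma 6 then applies to the modified vectors. Lemmas 5–8 are proved in Appendix B.

### 2.4 Exact minimizers

**Lemma 9 (Local uniqueness).** *Suppose two sequences of minimizers satisfy the conclusion of Lemma 8 with the same $A$ and $\mu^\circ$. For all large $d$, they differ by a common orthogonal transformation of the features and weights.*

The proof, in Appendix C, shows that the loss grows quadratically transverse to rotations.

*Proof of Theorem 1.* It suffices to prove the conclusions along a subsequence of any sequence of minimizers. Take the subsequence from Lemma 8. That lemma gives the conditions on $\rho$. Two minimizers of the same type can be relabeled to have the same matching, so Lemma 9 gives uniqueness.

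**Symmetry.** A permutation preserving $A$ also preserves $G^\circ$ and maps minimizers to minimizers. Apply Lemma 9 to any sequence of such permutations. For large $d$, both $G$ and $HW^\top$ are then invariant under all of them. Each is therefore a linear combination of $I_P$, $I_S$, $A$ and the four constant blocks determined by $P,S$.

Decompose $\mathbb R^K$ into four orthogonal spaces:

- $V_-$, the vectors supported on $P$ with $x_{i'}=-x_i$;
- $V_+$, the vectors supported on $P$ with $x_{i'}=x_i$ and zero sum;
- $V_S$, the vectors supported on $S$ with zero sum;
- $V_0=\operatorname{span}(\mathbf e_P,\mathbf e_S)$.

Both matrices act as scalars on the first three spaces and preserve $V_0$. The matrix $G^\circ$ equals $2$ on $V_-$, $0$ on $V_+$, $1$ on $V_S$, and $\mu^\circ\nu\nu^\top$ on $V_0$. It has rank $d$ in both cases of Lemma 8. Since $G=G^\circ+o(1)$ and $\operatorname{rank}G\le d$, suitable coordinates give

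$$
W=[\,aB_-,\ a'B_S,\ u\,],\qquad a,a'>0 .
$$

Here $B_-$ is the natural orthonormal basis of $V_-$, $B_S$ is an orthonormal basis of $V_S$, and the column $u\in V_0$ is present only in case 2. The matrix $H=(HW^\top)W(W^\top W)^{-1}$ has the same form. Its two scalars are positive because $\|H-W\|\to0$.

**Parameters.** In case 1, the unit row norms force $H=W$ to be the low-entropy code.

In case 2, write $u=-s\mathbf 1_P+r\mathbf 1_S$ with $r>0$. Then $W=\mathcal T(r,s)$. The relation $uu^\top=\lambda\nu\nu^\top+o(1)$ gives $mr^2=\lambda\rho+o(1)$. Also $|mr-2\ell s|=K\|\bar w\|\to0$, while $mr$ is bounded away from zero. This gives the stated values of $r$ and $s$. The same argument applies to $H$, because $\|H-W\|\to0$ and $K\|\bar h\|\le2\eta$.

**Failure of self-duality.** Suppose $H=W$ in case 2. The sums $z_i=\sum_je^{\beta G_{ij}}$ take one value $z_P$ on $P$ and one value $z_S$ on $S$. Stationarity in $h_i$ and in $w_i$ says that both

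$$
\sum_je^{\beta G_{ij}}w_j\qquad\text{and}\qquad\sum_je^{\beta G_{ij}}w_j/z_j
$$

are multiples of $w_i$. For $i\in P$, it follows that $(1/z_S-1/z_P)\,e^{-\beta rs}\,mr\,b_0$ is a multiple of $w_i$. Since $s<1$, this forces $z_P=z_S$. However,

$$
z_i=K+\beta K\langle w_i,\bar w\rangle+\sum_j\psi(G_{ij})=K+\psi(1)+\psi(-1)\mathbf 1_P(i)+o(1),
$$

and $\psi(-1)>0$. This is a contradiction. ∎

## 3 High-temperature regime

Now fix $\beta<\beta_*$ and $\ell$. A large simplex is cheaper than a pair, and the sizes of the simplices are decided at order $1/K$.

### 3.1 Upper bound

We have $f(u)=c_{\rm s}(1+(1-\beta/3)u)+O(u^2)$. By (2),

$$
\mathcal E(G^{\rm high})=c_{\rm s}\Big(\ell+\Big(1-\frac\beta3\Big)\frac{\ell^2}K\Big)+O(K^{-2}). \tag{3}
$$

### 3.2 Lower bound

For a minimizer, let $\Pi=VV^\top$ be the orthogonal projection onto an $\ell$-dimensional subspace of $\ker G$. Let $v_i\in\mathbb R^\ell$ be the rows of $V$, and let $X$ be the off-diagonal part of $G+\Pi$. Put

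$$
\pi=\sum_i\|v_i\|^4\ge\frac{\ell^2}{K},\qquad \zeta=\frac12\sum_{i,j}\langle v_i,v_j\rangle^2\|v_i-v_j\|^2 .
$$

**Lemma 10.** *Minimizers satisfy $\eta\to0$ and*

$$
\ell+\Big(1-\frac\beta3-o(1)\Big)\pi+(1-o(1))\|X\|^2+\frac\beta3\zeta\ \le\ \frac{\mathcal E(G)}{c_{\rm s}}\ \le\ \frac{\mathcal E(G^{\rm high})}{c_{\rm s}}+o(1/K).
$$

The proof is in Appendix D.

*Proof of Theorem 2.* Since $\beta<3$, Lemma 10 and (3) give $K\pi\to\ell^2$, $K\zeta\to0$ and $\|X\|\to0$. In particular, $G=I-\Pi+o(1)$.

Consider the empirical distribution of the vectors $u_i=\sqrt{K/\ell}\,v_i$. Independent samples $u,u'$ from it satisfy

$$
\mathbb E\,uu^\top=I/\ell,\qquad \mathbb E(\|u\|^2-1)^2\to0,\qquad \mathbb E\langle u,u'\rangle^2\|u-u'\|^2\to0 .
$$

The fourth moments are bounded, so every subsequence has a further subsequence that converges weakly together with its second moments. The limit lies on the unit sphere and has second moment $I/\ell$. Any two points of its support are equal or orthogonal. It is therefore uniform on an orthonormal basis.

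Assign each $i$ to the basis vector nearest to $u_i$, and reassign $o(K)$ indices to balance the groups. The mean squared distance to the assigned vectors tends to zero. Thus $\Pi$ is within $o(1)$ of the projection onto the group indicators, and $G=G^{\rm high}+o(1)$. ∎

## 4 Open Problems

- Do the two types in Theorem 1 describe all minimizers in every dimension once $\tau$ is small? Our argument fixes $\tau$ before taking $d$ large.
- What are the minimizers when $\tau>\tau_*$ and $K-d$ is proportional to $d$?
- Is there a tight analogue of Lemma 4 for $K>2d$, where orthogonal unions of simplices no longer fit?

## A Proofs from Section 2.1

*Proof of Lemma 2.* Regularity bounds $\|W\|_{\rm op}$ and $\|H\|_{\rm op}$. By Lemma 1, $\|R\|\to0$ and $\operatorname{tr}R\to0$. Taylor's theorem gives

$$
\sum_i\xi_i=K\psi(1)+\mathcal E(G)+\langle\psi'(G),R\rangle+o(1).
$$

We have $\psi'(G)=\psi'(1)I+\psi'(-1)A+O(1)$, and

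$$
\langle A,R\rangle=\sum_{i\in P}\Big(\langle h_i-w_i,\,w_i+w_{i'}\rangle+\tfrac12\|h_i-w_i\|^2-\langle h_i,\bar w\rangle\Big).
$$

In absolute value, the three sums are at most $2\|H-W\|\|\Pi_AW\|$, $\|H-W\|^2$ and $\sqrt K\|H\|_{\rm op}\|\bar w\|$. All tend to zero, so $\langle\psi'(G),R\rangle\to0$.

Next, $\xi_i\le C\|JWh_i\|^2\le C$, so

$$
\Psi(Z)=\sum_i\xi_i-\frac1{2K}\sum_i\xi_i^2+O(1/K).
$$

Let $\delta_i$ be the norm of row $i$ of $Z-I+A$. Then $\sum_i\delta_i^2=O(1)$ and $|\xi_i-\psi(1)-\psi(-1)\mathbf 1_P(i)|\le C\delta_i$. Since $|P|/K=\rho+o(1)$, the lemma holds with

$$
B_{K,d}=K\psi(1)-\tfrac12\big[\rho\,(\psi(1)+\psi(-1))^2+(1-\rho)\,\psi(1)^2\big].\qquad∎
$$

## B Proofs from Section 2.3

We first record an exact expansion. For a matching $A$, put $D=G-I+A$. Since $\psi(-1+t)=\psi(-1)-\sigma c_{\rm s}t+e^{-\beta}\psi(t)$,

$$
\mathcal E(G)=c_{\rm p}q-2\sigma c_{\rm s}\|\Pi_AW\|^2+c_{\rm s}\|D\|^2+\omega(D), \tag{4}
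$$

where

$$
\omega(D)=\sum_{A_{ij}=1}\big(e^{-\beta}\psi(D_{ij})-c_{\rm s}D_{ij}^2\big)+\sum_{i\ne j,\ A_{ij}=0}\big(\psi(D_{ij})-c_{\rm s}D_{ij}^2\big).
$$

The summands have derivatives $O(|D_{ij}|)$ in the first sum and $O(D_{ij}^2)$ in the second. In particular, $\omega$ is Lipschitz on bounded sets, uniformly in $K$.

Call a bounded sequence of matrices $N$ *diffuse* if $\max_{i,j}|N_{ij}|\to0$ and the sum of squares of its diagonal and matched entries tends to zero. If $u,v$ are bounded and $\|u\|_\infty\to0$, then $uv^\top$ and $vu^\top$ are diffuse. For bounded $D$ and diffuse $N$, the derivative bounds give

$$
\omega(D)-\omega(D-N)\to0. \tag{5}
$$

*Proof of Lemma 5.* Put $t_0=1-1/\beta$. Taylor's formula and integration by parts give

$$
f(u)=\beta^2(1+u)\int_0^1(1-t)e^{-\beta ut}dt=\beta+\beta^2\int_0^1(t_0-t)e^{-\beta ut}dt .
$$

Hence

$$
\frac{d}{du}\big(e^{\beta ut_0}f'(u)\big)=-\beta^4\int_0^1t(t_0-t)^2e^{\beta u(t_0-t)}dt<0 .
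$$

So $f'$ changes sign at most once, from positive to negative. Therefore $f>\min\{c_{\rm s},c_{\rm p}\}$ on $(0,1)$.

If $c_{\rm p}<c_{\rm s}$, then $f'$ is negative somewhere, so $f'(1)<0$. Thus $f(u)-c_{\rm p}\ge\kappa'(1-u)$ for some $\kappa'>0$. Multiplying by $\phi(u)\ge u^2/2$ proves the first claim for $t=-u\le0$. If $c_{\rm s}<c_{\rm p}$, then $f>c_{\rm s}$ on $(0,1]$, which proves the second claim for $t<0$. For $t>0$, both claims follow from $\psi(t)\ge c_{\rm s}t^2$. ∎

*Proof of Lemma 6.* By Lemmas 4 and 5,

$$
\Sigma:=\sum_{i\ne j}\min\{G_{ij}^2,1+G_{ij}\}\le\kappa^{-1}\big(\mathcal E(G)-c_{\rm p}\|(I-G)_+\|^2\big).
$$

Let $A$ be a maximal matching in the graph of pairs with $G_{ij}\le-0.9$. Matched pairs and non-edges contribute at most $C\Sigma$ to $\Delta_A(W)$.

Each remaining edge $\{i,j\}$ has a matched endpoint, say $i$, with $i'\ne j$. Both $w_{i'}$ and $w_j$ are within $\sqrt{0.2}$ of $-w_i$, so $G_{i'j}\ge0.6$. The ordered pair $(i',j)$ determines the edge. There are therefore at most $C\Sigma$ remaining edges, and each contributes at most $2$. This proves the first bound. The second follows from (4). ∎

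*Proof of Lemma 7.* Comparison with the low-entropy code gives

$$
\Phi\le K\psi(1)+c_{\rm p}\ell+C=O(K).
$$

The entries of $Z$ lie in $[-2,2]$, where $\psi(t)$ is comparable to $t^2$. In particular $\xi_i\le CK$, so $\Psi(Z)\ge\sum_i\xi_i/C$. Thus $\eta^2$, $\sum_i\xi_i$ and $\|Z\|^2$ are $O(K)$. Lemma 1 and $\|W\|_{\rm op}\le\sqrt K$ then give $\|G\|=O(\sqrt K)$.

Put $g=\|G\|_{\rm op}$. Since $\xi_i\le Cg$, the inequality $\log(1+x)\ge x-x^2/2$ gives $\Psi(Z)\ge\sum_i\xi_i-Cg$. By convexity of $\psi$,

$$
\sum_i\xi_i\ge K\psi(1)+\mathcal E(G)-C\|G\|\|R\|\ge K\psi(1)+\mathcal E(G)-C\eta\sqrt g .
$$

Combining these bounds and absorbing $C\eta\sqrt g$ by Young's inequality,

$$
\frac\beta{12}\eta^2+\mathcal E(G)-c_{\rm p}\ell\le C(1+g).
$$

If $\beta>\beta_*$, take $A$ from Lemma 6. Then $\mathcal E(G)-c_{\rm p}\ell\ge\Delta_A/C$, while $g\le2+\sqrt{\Delta_A}$. So $\eta$, $\Delta_A$ and $\mathcal E(G)-c_{\rm p}\ell$ are bounded. The second bound in Lemma 6 gives $q=\ell+O(1)$.

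If $\ell$ is fixed, use instead $\mathcal E(G)\ge\|G-I\|^2/C$ and $g\le1+\|G-I\|$. ∎

*Proof of Lemma 8.* Lemmas 2, 3 and 7 give

$$
\Phi_0+\mathcal E(G)\le\mathcal E_*+o(1). \tag{6}
$$

We will show that $\mathcal E(G)\ge\mathcal E_*-o(1)$, which also gives $\eta\to0$. Pass to a subsequence on which $\rho\to\rho_\infty$.

If $\rho_\infty=1$, then $\lambda\to1$ and $\mathcal E_*=c_{\rm p}\ell+o(1)$. Lemma 6 gives the lower bound and a matching with $\Delta_A\to0$ and $q=\ell$. Since $\nu+\mathbf e_S\to0$, conclusion 2 holds. Assume from now on that $\rho_\infty<1$, and take $A$ from Lemma 7.

**Removing the means.** Let $U$ be the orthogonal projection onto $\operatorname{span}(\mathbf e_P,\mathbf e_S)$ if $\rho_\infty>0$, and onto $\operatorname{span}(\mathbf e_S)$ if $\rho_\infty=0$. In either case, the spanning vectors have uniformly vanishing entries. Set

$$
\widetilde W=[\,(I-U)W,\ \mathbf e_S\,]\in\mathbb R^{K\times(d+1)},\qquad N=G-\widetilde W\widetilde W^\top .
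$$

Since $(I-A)\mathbf 1_P=0$ and $(I-A)\mathbf e_S=\mathbf e_S$, we have $N=D-(I-U)D(I-U)$. Thus $N$ is diffuse and $\|D\|^2=\|N\|^2+\|D-N\|^2$.

Normalize the rows of $\widetilde W$ to obtain $W'$, with Gram matrix $G'$. Then $\|W'-\widetilde W\|^2\le\sum_iN_{ii}^2\to0$, so $G'=G-N+o(1)$. The projections $\Pi_A$ and $U$ commute. Applying (4) to both matrices and using (5),

$$
\mathcal E(G)-\mathcal E(G')=c_{\rm s}\big(\|N\|^2-2\sigma\|\Pi_AUW\|^2\big)+o(1). \tag{7}
$$

Let $A'$ be the matching that Lemma 6 assigns to $W'$. Note that $G\mathbf e\to0$, because $\|W^\top\mathbf e\|\le\eta/\sqrt K$.

**The case $\rho_\infty=0$.** Here $\mathbf e_S-\mathbf e\to0$, so $N=-\mathbf e_S\mathbf e_S^\top+o(1)$. Also $\Pi_AU=0$ and $\operatorname{rank}G'\le d+1$. Lemma 6 and (7) give

$$
\mathcal E(G)\ge c_{\rm p}(\ell-1)+c_{\rm s}+\Delta_{A'}(W')/C-o(1).
$$

By (6), $\Delta_{A'}(W')\to0$ and $\mathcal E(G')=c_{\rm p}(\ell-1)+o(1)$. So $A'$ eventually has $\ell-1$ edges.

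**The case $0<\rho_\infty<1$.** Write $W^\top\nu=\sqrt\mu\,z$ with $\|z\|=1$. Put $y=(I-U)Wz$ and $x=\|y\|^2$. Since $U=\mathbf e\mathbf e^\top+\nu\nu^\top$,

$$
N=\mu\nu\nu^\top-\mathbf e_S\mathbf e_S^\top+\sqrt\mu\,(y\nu^\top+\nu y^\top)+o(1).
$$

Consequently,

$$
\|N\|^2=1+\mu^2-2\mu\rho+2\mu x+o(1),\qquad \|\Pi_AUW\|^2=\mu(1-\rho)+o(1).
$$

The matrix $G'$ has at least $\ell-1$ zero eigenvalues. Its next smallest eigenvalue is at most $x+o(1)$, because $\widetilde W(z,0)^\top=y$. Lemma 6 and (7) now give

$$
\mathcal E(G)\ge c_{\rm p}(\ell-1)+c_{\rm s}+F(\mu,x)+\Delta_{A'}(W')/C-o(1),
$$

where

$$
F(\mu,x)=c_{\rm p}(1-x)_+^2+c_{\rm s}\big(\mu^2-2\mu(\lambda-x)\big).
$$

The numbers $\mu,x$ are bounded. Pass to a subsequence on which they converge, and consider the limiting values, for which $0<\lambda<1$. The minimum of $F$ over $\mu\ge0$ is attained only at $\mu=(\lambda-x)_+$. It equals

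$$
c_{\rm p}(1-x)_+^2-c_{\rm s}(\lambda-x)_+^2 .
$$

Since $c_{\rm p}<c_{\rm s}$, this is strictly concave on $[0,\lambda]$. It is positive on $[\lambda,1)$ and zero on $[1,\infty)$. Hence $F\ge\min\{0,c_{\rm p}-c_{\rm s}\lambda^2\}$, which is the required lower bound. Equality is possible in only two cases:

- $x\ge1$, $\mu=0$ and $\rho_\infty\le\rho_c$;
- $x=0$, $\mu=\lambda$ and $\rho_\infty\ge\rho_c$.

By (6), equality holds and $\Delta_{A'}(W')\to0$. In both cases $\sqrt\mu\,y\to0$. By (7), $\mathcal E(G')$ equals $c_{\rm p}(\ell-1)+o(1)$ in the first case and $c_{\rm p}\ell+o(1)$ in the second. So $A'$ eventually has $\ell-1$ or $\ell$ edges, respectively.

**Changing the matching.** Whenever $\rho_\infty<1$, we have shown that $G=I-A'+N^\circ+o(1)$, with $N^\circ$ defined from $A$. The matrices $A$ and $A'$ differ in $O(1)$ entries, since both are at bounded distance from $I-G'$. Defining $N^\circ$ from $A'$ therefore changes it by $o(1)$. ∎

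## C Proofs from Section 2.4

*Proof of Lemma 9.* Call the minimizers $(H,W)$ and $(H',W')$.

**A spectral gap.** Put $(g_+,g_-)=(1,\lambda)$ in case 1 of Lemma 8, and $(g_+,g_-)=(\lambda,\sigma)$ in case 2. The difference $g_+-g_-$ is $(1-\rho)(1-\sigma)$ or $\rho(1-\sigma)$, respectively. It is bounded away from zero because $0<\rho_c<1$.

The matrix $G^\circ$ has $d$ nonzero eigenvalues, each at least $g_+$. The compression of $\sigma\Pi_A-N^\circ$ to $\mathbf e^\perp$ equals $0$ on $V_-\oplus V_S$, $\sigma$ on $V_+$, and $\lambda-\mu^\circ+o(1)$ on $\nu$. Hence

$$
W^\top W\succeq(g_+-o(1))I,\qquad J(\sigma\Pi_A-N^\circ)J\preceq(g_-+o(1))I. \tag{8}
$$

Moreover, $N^\circ$ is diffuse and its row norms tend to zero uniformly. If $\rho\to1$, this holds because $\|N^\circ\|\to0$. Otherwise the vectors that appear in $N^\circ$ with nonzero coefficient have uniformly vanishing entries.

**Alignment.** Apply an orthogonal transformation to the second minimizer so that $W^\top W'$ is symmetric and positive semidefinite. Put

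$$
\dot H=H'-H,\qquad \dot W=W'-W,\qquad \epsilon=\max\{\|\dot H\|,\|\dot W\|\}.
$$

Whenever $X^\top Y$ is symmetric,

$$
\|XY^\top+YX^\top\|^2=2\|XY^\top\|^2+2\|X^\top Y\|^2\ge2\|XY^\top\|^2. \tag{9}
$$

Take $X=\dot W$ and $Y=W+W'$. The left side is $4\|W'W'^\top-G\|^2=o(1)$, and $Y^\top Y\succeq W^\top W$. So $\dot W\to0$, and hence $\epsilon\to0$. Suppose for contradiction that $\epsilon>0$ along a subsequence.

**Lagrange multipliers.** Let $M=\nabla\Psi(Z)$, so that $M_{ij}=\psi'(Z_{ij})/(1+\xi_i/K)$. Since $Z=G^\circ+o(1)$ and $N^\circ$ is diffuse,

$$
M=\psi'(1)I-\sigma c_{\rm s}A+2c_{\rm s}N^\circ+o(1)\qquad\text{in operator norm.}
$$

Regard $\Phi=\Phi_0+\Psi(HW^\top J)$ as a function of arbitrary matrices. Stationarity on the spheres gives $\nabla_{h_i}\Phi=\alpha_ih_i$ and $\nabla_{w_i}\Phi=\alpha_i'w_i$, where

$$
\begin{aligned}
\alpha_i&=\tfrac{\beta K}2\|h_i-w_i\|^2+\beta K\langle h_i,\bar w\rangle+\sum_jM_{ij}Z_{ij},\\
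\alpha_i'&=\tfrac{\beta K}2\|h_i-w_i\|^2+\beta K\langle w_i,\bar h\rangle+\sum_j(MJ)_{ji}\langle h_j,w_i\rangle .
\end{aligned}
$$

The first two terms in each line are $o(1)$, since $\eta\to0$.The columns of $MJ-M$ have norm $O(K^{-1/2})$. Every row and column of $Z$ and of $HW^\top$ is within $o(1)$ of the corresponding one of $I-A$. So both multipliers equal $\psi'(1)+\sigma c_{\rm s}\mathbf 1_P(i)+o(1)$, uniformly in $i$. In operator norm,

$$
M-\operatorname{diag}(\alpha)=-2c_{\rm s}(\sigma\Pi_A-N^\circ)+o(1). \tag{10}
$$

**Expanding the loss.** Unit norms give $\langle h_i,\dot h_i\rangle=-\|\dot h_i\|^2/2$, and likewise for $w_i$. Both points have the same loss, so we have the exact identity

$$
0=\Phi_0(\dot H,\dot W)-\frac12\sum_i\big(\alpha_i\|\dot h_i\|^2+\alpha_i'\|\dot w_i\|^2\big)+\langle M,\dot H\dot W^\top J\rangle+\mathcal B. \tag{11}
$$

Here $Z'=H'W'^\top J$ and $\mathcal B=\Psi(Z')-\Psi(Z)-\langle M,Z'-Z\rangle$.

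On the segment from $Z$ to $Z'$, all rows have bounded norm, and all entries are within $o(1)$ of those of $I-A$. The Hessian of $\Psi$ there therefore satisfies

$$
\nabla^2\Psi[X,X]=2c_{\rm s}\sum_{i,j}e^{\beta(I-A)_{ij}}X_{ij}^2+o(\|X\|^2). \tag{12}
$$

Thus every term of (11) other than $\Phi_0$ is $O(\epsilon^2)$. Applying Lemma 1 to $(\dot H,\dot W)$ gives

$$
\dot H=\dot W+o(\epsilon),\qquad J\dot W=\dot W+o(\epsilon).
$$

By (8) and (10), the two middle terms of (11) sum to at least $-2c_{\rm s}g_-\epsilon^2-o(\epsilon^2)$.

To bound $\mathcal B$, put $\dot G=\dot WW^\top+W\dot W^\top$, so that $Z'-Z=\dot G+o(\epsilon)$. For $i\in P$,

$$
\langle w'_i,w'_{i'}\rangle-\langle w_i,w_{i'}\rangle=\tfrac12\big\langle\dot w_i+\dot w_{i'},\ w_i+w_{i'}+w'_i+w'_{i'}\big\rangle .
$$

The second vector on the right tends to zero uniformly in $i$. Since $W'W'^\top-G=\dot G+O(\epsilon^2)$, the matched entries of $\dot G$ have sum of squares $o(\epsilon^2)$. All other weights $e^{\beta(I-A)_{ij}}$ in (12) are at least one. Using (9) with $X=\dot W$ and $Y=W$,

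$$
\mathcal B\ge c_{\rm s}\|\dot G\|^2-o(\epsilon^2)\ge2c_{\rm s}g_+\epsilon^2-o(\epsilon^2).
$$

Since $\Phi_0\ge0$, identity (11) yields $0\ge2c_{\rm s}(g_+-g_--o(1))\epsilon^2$, a contradiction. ∎

## D Proofs from Section 3

*Proof of Lemma 10.* Lemmas 2 and 7 with $A=0$, together with (3), give $\Phi_0+\mathcal E(G)\le c_{\rm s}\ell+o(1)$. By Lemma 4,

$$
\mathcal E(G)\ge c_{\rm s}\ell+\sum_{i\ne j}(\psi-c_{\rm s}\phi)(G_{ij}).
$$

Lemma 5 now shows that $\eta\to0$ and $\max_{i\ne j}|G_{ij}|\to0$. Hence $\|G-I\|^2\to\ell$. Expanding the square and using $G\Pi=0$ gives

$$
\|G-I\|^2=\ell+\pi+\|X\|^2 .
$$

So $\pi\to0$ and $\|X\|\to0$.

**The first inequality.** For $i\ne j$, we have $G_{ij}=X_{ij}-\Pi_{ij}$. Also $\sum_{i,j}\Pi_{ij}^4\le\pi^2$. By Cauchy–Schwarz,

$$
\sum_{i\ne j}|G_{ij}^3+\Pi_{ij}^3|\le C\big(\pi\|X\|+\|X\|^3\big)=o(\pi+\|X\|^2).
$$

Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we have $\sum_{i\ne j}\Pi_{ij}^3\le\sum_{i,j}\Pi_{ij}^3=\pi-\zeta$. The first inequality follows from $\psi(t)\ge c_{\rm s}(t^2+\beta t^3/3)$.

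**The second inequality.** Write $\xi_i=\psi(1)+x_i$. Then $|x_i|\le C(|R_{ii}|+\delta_i^2)$, where $\delta_i$ is the norm of row $i$ of $Z-I=-\Pi+o(1)$. We have $\|R\|\to0$, $\max_i\delta_i\to0$ and $\sum_i\delta_i^2=O(1)$. Therefore $\sum_ix_i^2\to0$, and

$$
\Psi(Z)=\Psi(I)+\gamma\sum_ix_i+o(1/K),\qquad \gamma=\frac K{K+\psi(1)} .
$$

Convexity gives $\sum_ix_i\ge\mathcal E(G)+\langle\psi'(G),R\rangle$, where $\psi'(G)=\psi'(1)I-\beta^2\Pi+o(1)$. Since $\Pi W=0$,

$$
\langle\Pi,R\rangle=\big\langle\Pi(H-W),\,\Pi(JW-W)\big\rangle=O(\eta^2/K).
$$

Lemma 1 gives $\operatorname{tr}R=O(\eta^2/K)$ and $\|R\|=O(\eta/\sqrt K)$. Thus $\langle\psi'(G),R\rangle=o(\eta^2+1/K)$. The term $\Phi_0$ absorbs $o(\eta^2)$, so

$$
\Phi\ge\Psi(I)+\gamma\,\mathcal E(G)-o(1/K).
$$

By concavity of the logarithm, the self-dual high-entropy code has $\Phi\le\Psi(I)+\gamma\,\mathcal E(G^{\rm high})$. Comparing the two bounds completes the proof. ∎
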